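# Single-Hop Networks That Every Regular Scheduling Field Stabilizes Are Matroids of Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mu$-MaxWeight policy of Wunder, Zhou and Kasparick replaces the queue lengths in MaxWeight by a state-dependent weight vector, a *scheduling field*, which need not be a gradient. We ask on which networks the field can be chosen freely. We answer this for single-hop networks with unit service rates, arbitrary scheduling constraints and bounded i.i.d. arrivals. Call a field regular if it is Lipschitz, homogeneous of degree one, and within constant factors of the queue lengths. Every regular field is throughput optimal if and only if the schedules arise from a matroid by substituting cographs for its elements. Equivalently, the network excludes six small minors and one infinite family. On these networks it suffices that empty queues are exactly those of weight zero and that long queues outweigh short ones, pair by pair. On every other network some regular field produces linear growth, with positive probability, at stabilizable arrival rates. In particular, the published stability conditions for scheduling fields are insufficient already for four links in a line.

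**1. Introduction.** Wireless links, switch ports and pooled servers must be scheduled under constraints on which queues can be served together. The MaxWeight policy of Tassiulas and Ephremides [3] stabilizes such a system whenever this is possible, but it takes no account of costs. Meyn [4] and Leonardi [5] showed that the queue lengths in MaxWeight can be replaced by the gradient of a suitable potential. Wunder, Zhou and Kasparick [1] proposed to drop the potential and design the weights directly. Their Theorem 4.1, restated in [2], asserts that any slowly varying field that neglects bounded queues is throughput optimal on any network.

We turn the question around: *which networks are stabilized by every field?* For single-hop networks with unit service rates and regular fields, the answer is combinatorial. The good networks are the matroids of cographs, defined in Section 3.3. For a conflict graph, the condition is that no four vertices induce a path. On each remaining network we construct an unstable field that satisfies the hypotheses of [1, Theorem 4.1], so that theorem is false in the generality stated.

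The closest earlier work concerns random access. Feuillet, Proutière and Robert [8] and Ghaderi, Borst and Whiting [9] studied aggressive access rules on complete multipartite conflict graphs. In [9], instability is proved for a six-node graph one edge away from this class. Our workload function extends the one used in [9], and the waste of capacity in Section 2.1 is of the kind identified there.

Two other lines of work are related in spirit. Dimakis and Walrand [6] give conditions on a graph under which one policy, longest-queue-first, is throughput optimal. Their conditions hold for trees, so their class differs from ours. Dai and Vande Vate [7] study stability under all non-idling policies in two-station fluid networks. Self-similar unstable trajectories go back to Rybko and Stolyar [10], and our way of tracking one adapts the extremal aiming of Krasovskii and Subbotin [11]. To our knowledge, the classification, its description by minors, and the conversion of trajectories into regular fields are new.

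*Notation.* We write $\mathbf 1_S$ for the indicator vector of $S$, $x(S)=\sum_{i\in S}x_i$, and $\|\cdot\|$ for the Euclidean norm. The sets $S\cup\{i\}$ and $S\setminus\{i\}$ are written $S+i$ and $S-i$, and $134$ stands for $\{1,3,4\}$.

**2. System Model.** A *network* is a family $\Delta$ of subsets of a set $N$ of $m$ queues. It is closed under taking subsets and contains every singleton. Its members are called *schedules*, or *feasible* sets. The backlog $Q(t)\in\mathbb N_0^m$ obeys

$$Q(t+1)=[Q(t)-\mathbf 1_{S(t)}]^++A(t+1),\qquad S(t)\in\Delta. \tag{2.1}$$

Throughout, the arrival vectors $A(t)\in\mathbb N_0^m$ are i.i.d. and bounded, with mean $\alpha$ and $\Pr\{A(t)=0\}>0$.

A *scheduling field* is a map $\mu:\mathbb R_+^m\to\mathbb R_+^m$ with $\mu_i(x)>0$ exactly when $x_i>0$. Its policy is

$$S(t)\in\arg\max_{S\in\Delta}\ \langle\mu(Q(t)),\mathbf 1_S\rangle, \tag{2.2}$$

with ties broken by an arbitrary function of the state. Then $Q$ is a Markov chain that can reach $0$ from every state. This is the controlled random walk of [1] in which the matrix $\mathbf B$ has columns $-\mathbf 1_S$ and one column is used per slot.

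**2.1. Example.** Consider four links in a line, where neighbours conflict. The maximal schedules are $13$, $24$ and $14$. Using them for fractions $0.47$, $0.47$ and $0.06$ of the time serves every queue faster than $\alpha=(\frac12,\frac49,\frac49,\frac12)$.

Now apply $24,13,14,13$ for $4,2,1,2$ time units. For large $H$, the fluid backlog $(0,H,H,\frac32)$ returns to itself. Each decision is maximal among the nonempty queues. However, the time spent on $14$ is lost to the inner links, while the outer links later stand idle. With slightly larger $\alpha_2$ and $\alpha_3$, the backlog grows in every round. We will show that a regular field, which has no clock or memory, can enforce such growth.

**3. Preliminaries.**

**3.1. Stability.** Let $\Lambda=\operatorname{conv}\{\mathbf 1_S:S\in\Delta\}$. The vector $\alpha$ is *stabilizable* if some $s\in\Lambda$ has $s_i>\alpha_i$ for all $i$. A field is *throughput optimal* if $Q$ is positive recurrent for every arrival law with stabilizable mean and every tie-breaking rule. Positive recurrence means here that the time to reach, or return to, $0$ has finite mean from every state.

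**3.2. Scheduling Fields.**

DEFINITION 3.1. *A field is* separating *if for all $L\ge0$ and $\epsilon>0$ there is $B>L$ such that*

$$x_i\le L,\quad x_j\ge B\quad\Longrightarrow\quad\mu_i(x)\le\epsilon\,\mu_j(x).$$

*It is* regular *if it is Lipschitz and positively homogeneous of degree one, and $c_1x_i\le\mu_i(x)\le c_2x_i$ for all $i,x$ and some $c_1,c_2>0$.*

Regular fields are separating. So is the design of [1, Section 5] for a linear cost with coefficients $c_i>0$,

$$\mu_i(x)=c_i\Big(1-\exp\Big(-\frac{x_i}{\theta(1+\sum_{j\ne i}x_j)}\Big)\Big),\qquad\theta>0, \tag{3.1}$$

because it is within constant factors of $x_i/(1+\|x\|_1)$.

**3.3. Matroids of Cographs.** A *cograph* is a graph with no induced four-vertex path. We use three facts from [12].

- Cographs are the graphs built from single vertices by disjoint unions and joins.
- In a cograph, every maximal clique meets every maximal independent set.
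- A cograph with at least two vertices has *twins*: two vertices with the same neighbours apart from each other. Adding a twin to a cograph gives a cograph.

DEFINITION 3.2. *A network is a* matroid of cographs *if there are a partition of $N$ into blocks $N_e$, $e\in E$, a cograph $G_e$ on each block, and a matroid $M$ on $E$ with the following property. A set $S$ is feasible exactly when each $S\cap N_e$ is independent in $G_e$ and the blocks met by $S$ are independent in $M$. This class is denoted by $\mathcal K$.*

For $Y\in\Delta$, the *contraction* $\Delta/Y$ has the queues $i\notin Y$ with $Y+i\in\Delta$. Its schedules are the sets $S$ of such queues with $S\cup Y\in\Delta$. The *restriction* $\Delta|_I$ consists of the schedules contained in $I$. A *minor* is a restriction of a contraction. The networks in Table 3.1, up to relabelling, are called *obstructions*.

TABLE 3.1. *The obstructions.*

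| Network | Maximal schedules |
|---|---|
| $O_1$ | $13,\ 14,\ 24$ |
| $O_2$ | $13,\ 23,\ 124$ |
| $O_3$ | $12,\ 13,\ 14,\ 23$ |
| $O_4$ | $12,\ 13,\ 14,\ 234$ |
| $O_5$ | $12,\ 134,\ 135,\ 234,\ 235,\ 45$ |
| $O_6$ | $12,\ 134,\ 135,\ 234,\ 235,\ 345$ |
| $J_k$, $k\ge3$ | $\{0\}$ and the $(k-1)$-subsets of $[k]=\{1,\dots,k\}$ |

**4. Networks Stabilized by Every Field.**

THEOREM 4.1. *For the system (2.1) under the policy (2.2), the following are equivalent.*

1. *Every separating field is throughput optimal.*
2. *Every regular field is throughput optimal.*
3. *No obstruction is a minor of $\Delta$.*
4. *$\Delta$ is a matroid of cographs.*

*If these conditions hold, then $\sup_t\mathbb E\|Q(t)\|<\infty$ for every separating field, stabilizable $\alpha$ and initial state.*

*If they fail, there are a regular field and a nonempty open set $\mathcal A$ of stabilizable vectors with the following property. For every arrival law with mean in $\mathcal A$ and every tie-breaking rule, $\liminf_t\|Q(t)\|/t>0$ with positive probability from some initial state.*

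*Proof.* The implication 1 ⇒ 2 is immediate. Appendix A proves 4 ⇒ 1 and the moment bound. Appendix B proves 3 ⇒ 4. Section 5 and Appendices C and D prove 2 ⇒ 3 and the growth statement. □

COROLLARY 4.2. *Suppose the schedules are the independent sets of a conflict graph. Every regular field is throughput optimal if and only if the graph is a cograph. For a $p\times q$ input-queued switch, this means $\min(p,q)=1$ or $p=q=2$.*

*Proof.* A cograph is a member of $\mathcal K$ with one block. An induced four-vertex path is the minor $O_1$. The switches named have a clique or a four-cycle as conflict graph. In any other switch, up to transposition, the queues $(1,1),(1,2),(2,2),(2,3)$ induce a path. □

COROLLARY 4.3. *On every network outside $\mathcal K$, some field satisfies Conditions 1) and 2) of [1, Theorem 4.1] and is not throughput optimal.*

*Proof.* Let $\mu$ be regular and $\bar\mu=\mu/\|\mu\|_1$. A bounded change of $x$ changes $\bar\mu$ by $O(1/\|x\|)$, which gives Condition 1). If $x_i$ is bounded, then $\bar\mu_i(x)=O(1/\|x\|)$, which gives Condition 2). □

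REMARK 1. On $\mathcal K$, no continuity or integrability of the field is needed, and the design (3.1) is throughput optimal for every $\theta>0$. Separation is, however, stronger than Condition 2) of [1], which compares a short queue only with the total weight. We do not claim that the two conditions of [1] suffice on $\mathcal K$.

REMARK 2. A pool of $k$ servers that can serve any $k$ distinct queues out of $m$ is a matroid. If $2\le k<m$, adding one queue that needs the whole pool creates the minor $J_{k+1}$.

**5. Design of Destabilizing Fields.** Fix a network on $n$ queues and a rate vector $\alpha$. A *phase* $(D;\tau)$ consists of a nonempty schedule $D$ and a duration $\tau>0$. Let $s_D$ be the average of $\mathbf 1_S$ over the maximal schedules $S\supseteq D$. The phase moves a fluid state $y$ along $[y+t(\alpha-s_D)]^+$, $0\le t\le\tau$.

DEFINITION 5.1. *A* growth cycle *is a path made of finitely many phases that ends at $\lambda>1$ times its starting point. It comes with a function $\eta:\mathbb R^n_+\setminus\{0\}\to(0,\infty)^n$ that is constant on rays and Lipschitz on the unit sphere. At every point $y$ of each phase $(D;\tau)$, endpoints included, we require:*

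- (G1) *$y_i>0$ for all $i\in D$;*
- (G2) *$\langle y,s_D\rangle\ge y(S)$ for every schedule $S\supseteq D$;*
- (G3) *for all $x$ near $y$, every maximal schedule containing $D$ has maximum $\eta(x)$-weight in $\Delta$.*

LEMMA 5.2. *Every obstruction has a growth cycle at a positive stabilizable rate vector.*

*Proof.* We first build closed loops. Table 5.1 names certain *light* queues and gives their arrival rates, a sequence of phases, and their backlog at the start and after each phase. The other queues are *heavy*. The arrival rate of a heavy queue is set equal to its average service rate over the loop. All heavy queues start at a common level $H$ greater than the total duration $T$. They never empty, and the path is closed.

TABLE 5.1. *Closed loops. The last two columns list the heavy queues in increasing order.*

| | Light queues: rates | Phases | Light backlog | Heavy rates | Larger vector in $\Lambda$ |
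|---|---|---|---|---|---|
| $O_1$ | $1,4$: $\frac12,\frac12$ | $(2;4),(3;2),(14;1),(3;2)$ | $\frac12\times(0,3),(4,0),(2,2),(1,1),(0,3)$ | $(4,4)/9$ | $(1,1)/2$ |
| $O_2$ | $2,4$: $\frac23,\frac13$ | $(13;5),(12;4),(23;5),(4;2)$ | $\frac13\times(0,1),(10,6),(6,0),(1,5),(0,1)$ | $(11,10)/16$ | $(1,1)$ |
| $O_3$ | $1$: $\frac12$ | $(23;3),(12;1),(13;1),(4;2)$ | $\frac12\times0,3,2,1,0$ | $(4,4,2)/7$ | $(2,2,1)/3$ |
| $O_4$ | $4$: $\frac12$ | $(12;1),(13;1),(14;1),(23;2)$ | $\frac12\times0,1,2,1,0$ | $(3,3,3)/5$ | $(2,2,2)/3$ |
| $O_5$ | $4,5$: $\frac14,\frac14$ | $(12;6),(13;2),(45;1),(23;2)$ | $\frac14\times0,6,4,1,0$ each | $(8,8,4)/11$ | $(3,3,2)/4$ |
| $O_6$ | as $O_5$ | as $O_5$ | as $O_5$ | $(8,8,5)/11$ | $(3,3,2)/4$ |
| $J_k$ | $1,2$: $\frac14,\frac14$ | $(\{0\};3k)$; $([k]-j;1)$ for $j=3,\dots,k$; $([k]\setminus12;7)$ | $\frac14\times0,3k,3k-3,\dots,6,0$ each | $\frac{(3k,\,k+4,\dots,k+4)}{4k+5}$ | add $\frac1{8k+10}$ to each |

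The average service vector of the loop lies in $\Lambda$. It equals $\alpha$ on the heavy queues. It exceeds $\alpha$ on the light queues, because each of them has unused service. Mixing it with a small share of the vector in the last column shows that $\alpha$ is stabilizable.

Now take $\lambda>1$ close to $1$. Divide the starting point by $\lambda$ and raise each heavy rate by $(H-H/\lambda)/T$. The heavy queues still end at $H$. The new path of a light queue lies below the old one, so the two agree once the old one is at zero. Hence the endpoint is unchanged and equals $\lambda$ times the new starting point.

Stabilizability persists by continuity. So does (G1), which holds in the table. In each phase, either one maximal schedule contains $D$, or two do and they differ by exchanging two light queues of equal backlog. This gives (G2).

For (G3), use the constant weights $(1,1,1,1)$ for $O_1$ and $O_3$, $(1,1,2,1)$ for $O_2$, $(2,1,1,1)$ for $O_4$, and $(k-1,1,\dots,1)$ for $J_k$. All maximal schedules then tie.

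For $O_5$ and $O_6$, let $\eta'=(2,2,1,1,1)$. Let $\eta''=(1,1,1,2,2)$ for $O_5$ and $\eta''=(1,1,1,1,1)$ for $O_6$. The schedules $134,135,234,235$ are optimal for both vectors. The schedule $12$ is optimal for $\eta'$, and the maximal schedule containing $45$ is optimal for $\eta''$. We have $y_1=y_2$ in phase $12$ and $y_2-y_1=2$ in phase $45$. So take $\eta=\chi\eta'+(1-\chi)\eta''$, where $\chi\in[0,1]$ is a Lipschitz function of $|x_1-x_2|/\|x\|$, equal to $1$ near phase $12$ and to $0$ near phase $45$. □

The next lemma turns a growth cycle into a field.

LEMMA 5.3. *Suppose a network has a growth cycle at $\alpha$ and all its proper restrictions are in $\mathcal K$. Then there are a regular field $\mu$, constants $c,c'>0$, and a Lipschitz function $U$ on $\mathbb R^n$, positively homogeneous of degree one and positive somewhere in $\mathbb R_+^n$, with the following property. For each $x\in\mathbb N_0^n$ with $U(x)>0$, some vector $w(x)$ with $\|w(x)\|\le1$ satisfies*

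$$U(x+d)\ge U(x)+\langle w(x),d\rangle-c'\|d\|^2/\|x\|\qquad\text{for all }d, \tag{5.1}$$

$$\langle w(x),\,[x-\mathbf 1_S]^++\alpha-x\rangle\ge c\qquad\text{for all }S\text{ of maximum }\mu(x)\text{-weight}. \tag{5.2}$$

*Proof.* See Appendix C. □

**6. Conclusion.** In single-hop networks with unit service rates, a regular scheduling field can be chosen freely exactly when the network is a matroid of cographs. There the network supplies the Lyapunov function. Elsewhere, slow variation and comparability with MaxWeight do not guarantee stability. The classification of networks with routing is left open.

**Appendix A. Proof of Theorem 4.1: Stability.**

Let $\Delta\in\mathcal K$, let $\mu$ be separating, and let $\operatorname{rk}$ be the rank function of $M$. For $y\in\mathbb R^m$ put

$$W_e(y)=\max\{y(K):K\text{ a clique of }G_e,\text{ possibly empty}\}.$$

Every schedule satisfies $\sum_{e\in F}W_e(\mathbf 1_S)\le\operatorname{rk}(F)$ for $F\subseteq E$. By convexity, the same holds on $\Lambda$. Since $\alpha$ is stabilizable, there is $\varepsilon>0$ with

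$$\sum_{e\in F}\big(W_e(\alpha)+\varepsilon\big)\le\operatorname{rk}(F)\qquad\text{for all }F\subseteq E. \tag{A.1}$$

By the law of large numbers, fix $T$ such that $\Sigma=A(1)+\dots+A(T)$ satisfies $\mathbb EW_e(\Sigma)\le T(W_e(\alpha)+\varepsilon/2)$ for all $e$. Let $d$ bound the change of any queue within $T$ slots.

Let $B(L)$ be the constant of Definition 3.1 for $\epsilon=1/m$. Define

$$C_1=0,\qquad L_k=C_k+d,\qquad C_{k+1}=B(L_k)+d,\qquad V_k(x)=\sum_eW_e(x-L_k\mathbf 1_N).$$

Start from $Q(0)=x$. Call level $k$ *clear* if no $x_i$ lies in $(C_k,C_{k+1})$. At most $m$ levels are not clear.

Suppose $k$ is clear and $I=\{i:x_i\ge C_{k+1}\}$ is nonempty. Up to time $T$, the queues in $I$ stay at or above $B(L_k)$, and the others stay at or below $L_k$. Each queue in $I$ therefore outweighs all queues outside $I$ together. Hence $S(t)\cap I$ is a maximal schedule of $\Delta|_I$ for $0\le t<T$.

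Let $F$ be the set of blocks meeting $I$. Then $S(t)\cap I$ meets exactly $\operatorname{rk}(F)$ blocks. In each of them it is a maximal independent set of the cograph $G_e[I\cap N_e]$, so it meets every maximal clique of that graph.

Let $n_e$ count the slots in which $S(t)\cap I$ meets $N_e$, so that $\sum_{e\in F}n_e=T\operatorname{rk}(F)$. For $e\in F$, the maximum defining $W_e(Q(T)-L_k\mathbf 1_N)$ is attained at a maximal clique of $G_e[I\cap N_e]$. Therefore

$$W_e(Q(T)-L_k\mathbf 1_N)\le W_e(x-L_k\mathbf 1_N)+W_e(\Sigma)-n_e.$$

The other blocks contribute zero at both times. By (A.1),

$$\mathbb EV_k(Q(T))-V_k(x)\le-\varepsilon T/2.$$

At any level, clear or not, $V_k$ changes by at most $md$. Put $V=V_1+\dots+V_\ell$. Whenever $\max_ix_i\ge C_{\ell+1}$,

$$\mathbb EV(Q(T))-V(x)\le-(\ell-m)\varepsilon T/2+m^2d\le-1,$$

provided $\ell$ is large enough. Foster's criterion and the accessibility of $0$ give positive recurrence.

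A nonnegative function of a Markov chain with bounded increments and drift at most $-1$ outside a finite set has bounded expectation over time [14]. Since $V(x)\ge\max_ix_i-L_1$, the moment bound follows. □

**Appendix B. Proof of Theorem 4.1: Structure.**

A *circuit* is a minimal infeasible set. It is an *edge* if it has two elements and *long* otherwise.

We use the circuit axioms [13]. A network is a matroid exactly when $(C_1\cup C_2)-y$ is infeasible for all distinct circuits $C_1,C_2$ and all $y\in C_1\cap C_2$. In a matroid, this set contains a circuit through any prescribed element of $C_1\setminus C_2$ (*strong elimination*).

In Definition 3.2 we always take $M$ simple, by merging the blocks of parallel elements and joining their cographs. The edges of the network are then those of the $G_e$. The long circuits are the sets that pick one queue from each block of a circuit of $M$.

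Say that a nonempty set $X$ *binds* distinct $b,c\notin X$ if the circuits in $X+b+c$ are exactly $X+b$ and $X+c$. Members of $\mathcal K$ have the following properties.

- (F1) If $b\ne c$ share a block and $D\ni b$ is a long circuit, then $c\notin D$ and $D-b+c$ is a circuit.
- (F2) The restriction to a set with at most one queue per block is a matroid.
- (F3) Bound queues share a block.

The first two are immediate. For (F3), if $|X|=1$, the two queues have a common neighbour. If $|X|\ge2$ and they lay in different blocks, (F2) and elimination would give a third circuit in $X+b+c$.

Suppose now that $\Delta\notin\mathcal K$ has no obstruction as a minor, and has as few queues as possible. All its proper minors are in $\mathcal K$. We derive a contradiction in five steps.

*Step 1: $N$ is not of the form $C+e$ with $C$ a long circuit and $e\notin C$.*

Suppose it is. Let $\mathcal D$ be the family of minimal sets $Y\subseteq C$ for which $(C\setminus Y)+e$ is feasible. These sets are nonempty. If some $Y\in\mathcal D$ has $|Y|\ge3$, contracting $C\setminus Y$ gives $J_{|Y|}$. So $\mathcal D$ consists of singletons and pairs.

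Consider a triple $R\subseteq C$ and the contraction of $C\setminus R$. If $R$ contains exactly one singleton of $\mathcal D$, the contraction is $O_4$ or $O_2$, according to whether the other two elements form a pair of $\mathcal D$. If $R$ contains exactly one pair and no singleton, the contraction is $O_3$. Neither case can occur.

If $\mathcal D$ has a singleton, it follows that all elements of $C$, except possibly one element $b$, are singletons. Then either $C$ is the only circuit, or the circuits are $C$ and $C-b+e$. In both cases $\Delta\in\mathcal K$.

If $\mathcal D$ has no singleton, it is the edge set of a complete multipartite graph on $C$. The complements of the maximal schedules are the members of $\mathcal D$ and the pairs $\{y,e\}$, $y\in C$. These are the bases of a rank-two matroid, and $\Delta$ is its dual. Again $\Delta\in\mathcal K$.

*Step 2: $\Delta$ has no edges.*

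The graph of edges is a cograph, because $O_1$ is excluded. If it has an edge, choose twins $b,c$ in one connected component.

Let $uv$ be an edge and $C\ni u$ a long circuit. Then $v\notin C$. By Step 1 we may apply (F1) in $\Delta|_{C+v}$, so $C-u+v$ is a circuit. Apply this along a path from $b$ to $c$. Every long circuit $C\ni b$ avoids $c$, and $C-b+c$ is a circuit. The same holds with $b$ and $c$ exchanged.

Thus $\Delta$ arises from $\Delta|_{N-c}$ by adding $c$ to the block of $b$ as a twin. This puts $\Delta$ in $\mathcal K$, a contradiction.

*Step 3: some pair is bound.*

Suppose a proper restriction is not a matroid. Its blocks have no edges, so some block with two queues $b,c$ meets a circuit $D$, say in $b$. Then $D-b$ binds $b$ and $c$.

Suppose instead that all proper restrictions are matroids. As $\Delta$ is not one, there are distinct circuits $C_1,C_2$ and $a\in C_1\cap C_2$ with $N=C_1\cup C_2$ and $N-a$ feasible. By Step 1, both $C_1\setminus C_2$ and $C_2\setminus C_1$ have at least two elements. Choose $c\in C_2\setminus C_1$ and put $Y=(C_2\setminus C_1)-c\neq\emptyset$.

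In the matroid on $N-c$, the set $N-c-a$ is independent, so $C_1$ is the only circuit. Hence $\Delta/Y\in\mathcal K$ is a network on $C_1+c$ in which $C_1$ and $C_2\setminus Y$ are circuits and every circuit contains $a$. It is not a matroid. By (F2), $c$ shares a block with some $b\in C_1$.

The circuits of $\Delta/Y$ are then $C_1$, $C_1-b+c$ and possibly $\{b,c\}$. The second forces $b\ne a$, which rules out the third. But $C_2\setminus Y$ is smaller than the first two, a contradiction.

*Step 4: witnesses.*

Call a circuit $D$ a *witness* for $\{b,c\}$ if $b\in D$ and $(D-b)+c$ is feasible, or if the same holds with $b,c$ exchanged. A circuit containing both queues is a witness.

Every pair has a witness. Otherwise no circuit contains both queues, and exchanging them maps circuits to infeasible sets. The exchange is then an automorphism of $\Delta$, and $c$ can be added to the block of $b$ as in Step 2. Moreover, (F1) and (F3) give:

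$$\text{if }X\text{ binds }b,c\text{ and }D\text{ is a witness for them, then }X\cup D\cup\{b,c\}=N. \tag{B.1}$$

Fix $X$ binding $b,c$. By Step 2, $|X|\ge2$. For each $x\in X$, the set $X-x$ binds $b,c$ in $\Delta/x$, so they share a block there.

We claim that some witness meets $X$. Suppose not. Take a witness $D$, say with $b\in D$ and $(D-b)+c$ feasible, and take $x\in X$. The set $R=D+c+x$ is a proper subset of $N$. So $\Delta|_R\in\mathcal K$, and by (F1) the queues $b,c$ lie in different blocks of it.

(i) *No circuit in $R$ contains $x$ together with $b$ or $c$.* Let $C\subseteq R$ be a circuit containing $x$ and $b$; the argument for $c$ is the same. As $C$ is not a witness, $c\notin C$ and $C-b+c$ is infeasible. So $c$ shares no block with a member of $C$, and $\Delta|_{C+c}$ is a matroid with a circuit through $c$.

By strong elimination with $C$, if necessary, choose such a circuit $C'$ avoiding $x$. Pick $y\in C'\setminus\{b,c\}$. Eliminating $y$ gives a circuit $C''\subseteq C+c-y$ through $x$. It contains $c$, and $(C''-c)+b\subseteq C-y$ is feasible. So $C''$ is a witness meeting $X$, a contradiction.

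(ii) *Some circuit in $D+x$ contains $x$.* Otherwise $D$ is a long circuit of $\Delta/x$. By (F1), so is $D-b+c$. This set is feasible in $\Delta$, so $D-b+c+x$ is a circuit of $\Delta$, contrary to (i).

If $\Delta|_{D+x}$ were a matroid, (ii) and strong elimination would give a circuit through $x$ and $b$, contrary to (i). So $x$ shares a block of $\Delta|_R$ with some $d\in D$, and $D-d+x$ is a circuit. By (i), $d=b$ and $c\notin D$.

Now $D-b$ binds $b,x$, and $X+b$ is a witness for that pair. Neither set contains $c$, contrary to (B.1). The claim is proved.

*Step 5: $\Delta$ is $O_5$ or $O_6$.*

Take a witness $D$ and $x\in D\cap X$, say with $b\in D$ and $(D-b)+c$ feasible. Then $D-x$ is a witness in $\Delta/x$, so by (F1) it is an edge. Write $D=\{x,b,z\}$. The circuits $X+b$ and $X+c$ are not witnesses, so $z\notin X+c$.

Thus $N=X+b+c+z$, the set $\{x,c,z\}$ is feasible, and $b,c,z$ share a block of $\Delta/x$. Let $x'\in X-x$.

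Suppose $|X|\ge3$. Then $X-x+b$ is a long circuit of $\Delta/x$, so $x'$ lies outside that block. Hence $\{x,x',b\}$ and $\{x,x',z\}$ are feasible. The set $\{x',b,z\}$ is also feasible. Otherwise $\{b,z\}$ would bind $x,x'$ with witness $X+b$, contrary to (B.1).

So $D$ is a long circuit of $\Delta/x'$, and by (F1) so is $\{x,c,z\}$. Then $\{x,x',c,z\}$ is a circuit of $\Delta$. This makes $\{x',c,z\}$ a long circuit of $\Delta/x$ with two queues in one block, which is impossible.

Therefore $X=\{x,x'\}$. Rename $(x,x',c,b,z)$ as $(1,2,3,4,5)$. The sets $123,124,145$ are circuits, and $134,234,135$ are feasible. In $\Delta/1$ the path $5,4,2,3$ cannot be induced, so $125$ is a circuit.

Four queues with exactly three infeasible triples form $O_4$. Applied to $1245$ and $1235$, this shows that $245$ is a circuit and $235$ is feasible. Every four-element set now contains a known circuit, and only the triple $345$ is undetermined. The two possibilities are $O_5$ and $O_6$. This final contradiction proves 3 ⇒ 4. □

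**Appendix C. Proof of Lemma 5.3.**

We construct $U$ first. The field is the sum of a part that leaves the relevant schedules tied and a part that resolves the tie in favour of increasing $U$.

*The function $U$.* Let the growth cycle have duration $T$. Parametrize it as $\gamma(t)$ on $[t_0,\lambda t_0]$, where $t_0=T/(\lambda-1)$. Then $p(t)=\gamma(t)/t$ is a closed curve. The right derivative $v$ of $\gamma$ is piecewise constant, and $p'=(v-p)/t$. During a phase,

$$v=\alpha-s_D+\bar z,\qquad\bar z\ge0,\qquad\bar z_i=0\text{ if }p_i>0. \tag{C.1}$$

By compactness, choose $0<\rho<\frac12$ such that, at every point $p$ of every phase, $p_i\ge2\rho$ on $D$ and (G3) holds within distance $\rho$ of $p$. Put $P=\max_t\|p(t)\|$ and

$$\kappa(t)=\sqrt{\|p(t)\|^2-\rho^2},\qquad u(t,x)=\langle p(t),x\rangle-\kappa(t)\|x\|.$$

Let $0<h<\frac12$ be small. Choose nodes $t_0<t_1<\dots<t_J=\lambda t_0$, with $J\ge2$ and gaps at most $h$, that include all phase changes and all jumps of $v$. For $0\le j<J$, choose $\epsilon_j>0$ less than $h$ times the smallest gap. Set

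$$u_j(x)=u(t_j,x)-\epsilon_j\|x\|,\qquad U=\max_{0\le j<J}u_j,$$

and read the indices of $u_j$ and $\epsilon_j$ modulo $J$.

By choosing $(\epsilon_j)$ outside countably many hyperplanes, we ensure that no two $u_j$ agree at any nonzero integer point. For small $h$ we have $U(p(t_0))>0$.

*The field.* Every cograph has positive weights under which all maximal independent sets have weight one. This follows by induction: for a join keep the weights, and for a disjoint union of two graphs halve them. Using such weights in each block gives all maximal schedules of a member of $\mathcal K$ the same weight.

For nonempty $I\subsetneq N$, let $\eta^I$ be such weights for $\Delta|_I$, extended by zero. Put $\eta^\emptyset=0$ and $\eta^N=\eta(x)$. Fix $\delta>0$ with $\delta\le\rho/P$ and $n\delta P\le\rho^2/8$, and define

$$\zeta(x)=\int_0^{\delta\|x\|}\eta^{\{i\,:\,x_i>\theta\}}\,d\theta .$$

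The coefficient of $\eta^I$ in this integral is $[\min(\delta\|x\|,\min_{i\in I}x_i)-\max_{i\notin I}x_i]^+$, where an empty maximum is zero. So $\zeta$ is Lipschitz and homogeneous. Also $\zeta_i(x)$ is within constant factors of $\min(x_i,\delta\|x\|)$, and hence of $x_i$.

Let $D_j$ be the set $D$ of the phase running on $[t_j,t_{j+1}]$, and let $K=2n/\delta$. Put

$$\phi^j_i(x)=x_i\big(1+K\,\mathbf 1_{D_j}(i)\big),\qquad g_j(x)=\frac{[u_j(x)-\max_{l\ne j}u_l(x)]^+}{\|x\|},\qquad\mu=\zeta+\sum_jg_j\phi^j,$$

with $\mu(0)=0$. Each $g_j$ is constant on rays and Lipschitz on the unit sphere. So $\mu$ is regular.

*Comparison with the cycle.* Fix $x\in\mathbb N_0^n$ with $U(x)>0$, and let $j$ be the unique index attaining the maximum. Write $p,\kappa,v$ for the values at $t_j$, and put $D=D_j$ and $y=\kappa x/\|x\|$.

From $u(t_j,x)>0$ we get $\langle p,y\rangle\ge\kappa^2$, and therefore $\|p-y\|\le\rho$. Hence (G3) holds at $y$, and so at $x$. Also $y_i\ge\rho$ on $D$, which gives

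$$x_i\ge\delta\|x\|\qquad(i\in D). \tag{C.2}$$

The inequality $u_j(x)\ge u_{j+1}(x)$ gives $u(t_{j+1},x)-u(t_j,x)\le h(t_{j+1}-t_j)\|x\|$. Between nodes, $|\partial_t^2u|/\|x\|$ is bounded independently of $h$ and $x$. So the right derivative satisfies

$$\partial_tu(t_j,x)=\frac{\|x\|}{\kappa t_j}\langle p-y,\,p-v\rangle\le O(h)\|x\|.$$

Since $2\langle p-y,p\rangle=\|p\|^2-\|y\|^2+\|p-y\|^2\ge\rho^2$, we obtain

$$\langle p-y,v\rangle\ge\rho^2/2-O(h), \tag{C.3}$$

uniformly in $x$.

*The selected schedule.* Among the schedules containing $D$, take one of maximum $x$-weight. Remove its queues with $x_i<\delta\|x\|$; by (C.2), $D$ remains. Then extend it greedily, scanning all queues in order of decreasing $x_i$. The result $S^*$ is a maximal schedule containing $D$, and

$$x(S^*)\ge\langle x,s_D\rangle-n\delta\|x\|.$$

For $\theta<\delta\|x\|$, the intersection of $S^*$ with $\{i:x_i>\theta\}$ is maximal within that set. Thus $S^*$ has maximum weight for every value of the integrand defining $\zeta(x)$, by (G3) when the set is $N$. Hence it has maximum $\zeta(x)$-weight.

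Let $S$ have maximum weight for $\mu(x)=\zeta(x)+g_j(x)\phi^j(x)$. As $g_j(x)>0$, its $\phi^j(x)$-weight is at least that of $S^*$, which is at least $Kx(D)$. By (C.2), a schedule missing a queue of $D$ has $\phi^j(x)$-weight at most

$$\|x\|_1+Kx(D)-K\delta\|x\|<Kx(D).$$

Therefore $S\supseteq D$ and $x(S)\ge x(S^*)$. Together with (G2), this gives

$$\langle p,s_D-\mathbf 1_S\rangle\ge0,\qquad\langle y,\mathbf 1_S-s_D\rangle\ge-n\delta\kappa\ge-\rho^2/8. \tag{C.4}$$

*The drift.* Write $[x-\mathbf 1_S]^+-x=-\mathbf 1_S+z$. Here $z\ge0$, and $z_i=0$ whenever $x_i>0$, because $x$ is an integer point. Hence $\langle p-y,z\rangle\ge0$. By (C.1), $\langle p-y,\bar z\rangle\le0$. Combining (C.1), (C.3) and (C.4),

$$\langle p-y,\ \alpha-\mathbf 1_S+z\rangle\ \ge\ \langle p-y,v\rangle+\langle p-y,s_D-\mathbf 1_S\rangle\ \ge\ \tfrac38\rho^2-O(h).$$

Take $w(x)=\nabla u_j(x)=p-y-\epsilon_jx/\|x\|$. Then $\|w(x)\|\le1$, and for small $h$ we get (5.2) with $c=\rho^2/4$.

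Finally, (5.1) follows from $U(x+d)\ge u_j(x+d)$ and

$$\|x+d\|\le\|x\|+\frac{\langle x,d\rangle}{\|x\|}+\frac{\|d\|^2}{2\|x\|}.\qquad\square$$

**Appendix D. Proof of Theorem 4.1: Instability.**

Suppose $\Delta$ has an obstruction as a minor. Choose one, $\Delta'=(\Delta/Y)|_{N'}$, with as few queues as possible. By Appendix B, its proper restrictions are in $\mathcal K$. Lemmas 5.2 and 5.3 provide $\alpha',\mu',U,w$ and $c$ for $\Delta'$.

Let $R=N\setminus(N'\cup Y)$. For a small $\varepsilon>0$, define the regular field

$$\mu_i(x)=\mu_i'(x_{N'})\ \ (i\in N'),\qquad\mu_i(x)=x_i/\varepsilon\ \ (i\in Y),\qquad\mu_i(x)=x_i\ \ (i\in R).$$

Let $\mathcal A$ be the set of positive stabilizable $\alpha$ with

$$\|\alpha_{N'}-\alpha'\|<c/4,\qquad\alpha_i>1-\varepsilon\ \ (i\in Y),\qquad\alpha_i<\varepsilon\ \ (i\in R).$$

This set is open. To see that it is nonempty for small $\varepsilon$, take a mixture $s'>\alpha'$ of schedules of $\Delta'$ and note that

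$$(1-\tfrac\varepsilon2)(\mathbf 1_Y+s')+\tfrac{\varepsilon}{2m}\mathbf 1_R\in\Lambda.$$

Fix an arrival law with mean in $\mathcal A$ and an integer point $x^0\ge0$ with $U(x^0)\ge1$. Write $X=Q_{N'}$. Start from $X(0)=rx^0$, where $r$ is a large integer, with the other queues empty. Set $w=0$ where $U\le0$.

The sums

$$\sum_{k<t}\langle w(X(k)),A_{N'}(k+1)-\alpha_{N'}\rangle\qquad\text{and}\qquad\sum_{k=1}^t(A_i(k)-\alpha_i),\quad i\in N,$$

are martingales with bounded increments. By Azuma's inequality and a union bound, for large $r$ they all stay within $\varepsilon(r+t)$ of zero, for all $t$, with probability at least $\frac12$. We work on this event and assume $\varepsilon r\ge1$. The constants implied by $O(\cdot)$ below do not depend on $\varepsilon$, $r$, $t$ or the arrival law. In particular, $\|Q(t)\|=O(r+t)$.

Call a slot *exceptional* if its schedule omits a queue of $Y$ or serves a nonempty queue of $R$. In any other slot, $S(t)\cap N'$ has maximum $\mu'(X(t))$-weight in $\Delta'$. We count the exceptional slots before time $t$.

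- A queue of $R$ receives $O(\varepsilon(r+t))$ packets, so it causes at most that many exceptional slots.
- Let $i\in Y$, and let $k<t$ be the last slot that omits $i$, if there is one. Comparing $S(k)$ with the schedule $Y$ gives $Q_i(k)/\varepsilon\le\sum_{j\notin Y}\mu_j(Q(k))=O(r+t)$. So queue $i$ had $k-O(\varepsilon(r+t))$ departures before slot $k$. It was therefore omitted $O(\varepsilon(r+t))$ times before $t$.

Suppose $U(X(k))\ge r/2$ for all $k<t$. Then $\|X(k)\|$ is at least a constant times $r$. For large $r$, the error term in (5.1) is at most $c/4$ per slot. Replacing $\alpha'$ by $\alpha_{N'}$ in (5.2) costs at most another $c/4$. In an exceptional slot, the inner product in (5.2), with $\alpha_{N'}$ in place of $\alpha'$, is still at least $-\sqrt m$. Summing over the slots gives

$$U(X(t))\ \ge\ r+\frac c2\,t-O(\varepsilon(r+t))\ \ge\ \frac r2+\frac c4\,t,$$

provided $\varepsilon$ was chosen small enough. By induction this holds for all $t$. As $U$ is Lipschitz, $\liminf_t\|Q(t)\|/t>0$ with probability at least $\frac12$.

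In particular, $\mu$ is not throughput optimal. □
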